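\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\tilde{\mathbf B}}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Quadratic Weights Enforce Acceleration Bounds in Linearized\\
Intercept-Angle Guidance up to a Sharp Factor of $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An acceleration limit can enter an intercept-angle guidance law as a hard bound, which makes the law nonlinear, or indirectly, through a time-varying weight in a quadratic cost. This paper determines how much the second approach can lose. Consider the linearized engagement with a known target maneuver, arbitrary linear missile dynamics, and a given initial time-to-go. A single weight is shown to exist whose unconstrained optimal law meets the miss and angle demands from every state with at most $4/3$ of the least possible peak command. No law that remains linear can guarantee a smaller factor, even over stable minimum-phase missiles alone.
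Under two nondegeneracy conditions, the result extends to finite-horizon linear time-varying systems with symmetric bounds on each input and on finitely many state outputs. For an $n$-dimensional family of initial states, diagonal weights achieve any factor above the maximal projection constant $\lambda_n\le\sqrt n$, and this constant is sharp. For systems with $n$ states, one gain schedule serves any given finite set of start times with any factor above $4n^2$. For zero-order missile dynamics with a constant projection coefficient, the weight is obtained in closed form. It lowers the factor from $5/3$ to less than $1.24$ and raises the control effort by less than five percent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An interceptor that must arrive from a prescribed direction can need much more lateral acceleration than one that must only hit. The designer then faces a choice. The acceleration limit can be imposed exactly, at the price of a nonlinear guidance law. Alternatively, the law can be kept linear, and its cost weights can be tuned until the command stays within the limit. The choice depends on how much capability a well-tuned linear law gives up.

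Linear-quadratic intercept-angle laws are available for general missile dynamics. Ryoo, Cho, and Tahk \cite{ryoo05} derived the minimum-effort law and later weighted the effort by a power of the time-to-go \cite{ryoo06}. Shaferman and Shima \cite{ss08} treated maneuvering targets, and Lee, Tahk, and Lee \cite{lee13} allowed general weighting functions.

Soft formulations use such weights to avoid saturation. Ben-Asher, Farber, and Levinson \cite{benasher} matched an exponential weight to the loss of maneuverability with altitude. Taub and Shima \cite{taub} tuned a time-varying weight for the intercept-angle problem. In general control design, the usual starting point is Bryson's rule \cite{bryson}, which weights each signal by the inverse square of its limit. Weight selection is known to enforce bounds on variances \cite{zhu}, but these methods do not compare the resulting peak with the best peak that any law could achieve.

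Hard-bound formulations were developed for the miss distance by Rusnak and Meir \cite{rusnak} and by Nahum and Shaferman \cite{nahum}. Azaryahu and Shaferman \cite{source} recently added the intercept angle. Their law computes its switching times at every guidance step, and in their simulations it reached a markedly wider range of angles than two constant-weight laws. Their comparison leaves open how much of this advantage would remain against a properly weighted law. In particular, the advantage might grow with the order of the missile dynamics, or a different weight might be needed for each initial state.

The closest mathematical results come from approximation theory. For one fixed datum, a minimax problem can be solved by reweighted least squares, as in Lawson's method \cite{lawson}. For an $n$-dimensional family of data, the change of density of Lewis \cite{lewis} and the optimal designs of Kiefer \cite{kiefer} lead to a common weight with a factor $\sqrt n$, which is not sharp. For unrestricted linear maps, the sharp factor is the maximal projection constant $\lambda_n$. Gr\"unbaum \cite{grunbaum} conjectured that $\lambda_2=4/3$. This was proved by Chalmers and Lewicki \cite{cl}, and more simply by Der\k{e}gowska and Lewandowska \cite{dl}. Those theorems do not produce a cost weight, because most linear laws do not minimize any weighted effort.

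This work shows that weight tuning alone reaches the sharp constant. For the linear model of \cite{source}, one state-independent weight keeps the peak command within $4/3$ of the hard-bound minimum, whatever the missile dynamics. The same principle holds, with $\lambda_n$ in place of $4/3$ and an arbitrarily small slack, when state outputs are bounded as well. It also holds, with $4n^2$, when one gain schedule must serve many start times. None of these constants depends on the horizon, the number of bounds, or the number of start times. To the best of our knowledge, these guarantees are new.

The proof has two steps. For \emph{every} weight, the worst-case ratio of a signal to its bound is small on average, where the average is taken with that same weight. A fixed-point argument then finds a weight for which the average controls the maximum.

Section~\ref{sec:model} describes the models, and Sec.~\ref{sec:problem} formulates the problem and states the results. The weights are obtained in Sec.~\ref{sec:law}, and sharpness is proved in Sec.~\ref{sec:sharp}. Section~\ref{sec:zero} treats zero-order missile dynamics, and Sec.~\ref{sec:conclusions} concludes. Two auxiliary derivations appear in the appendices.

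\section{Model Derivation}
\label{sec:model}

\subsection{Linearized Engagement and Order Reduction}
\label{subsec:engagement}

We use the planar linear model of \cite{source}. Let $y$ be the relative displacement normal to the initial line of sight, and let $\Delta\gamma$ be the sum of the two flight-path angles. Then
\begin{equation}
\ddot y=K_T(t_{go})\,a_T-K_M(t_{go})\,a_M,\qquad
\Delta\dot\gamma=\frac{a_T}{V_T}+\frac{a_M}{V_M}
\end{equation}
where $a$ and $V$ are the lateral accelerations and constant speeds of the missile and the target, and $t_{go}=t_f-t$. The final time $t_f$ is fixed. The projection coefficients are given polynomials, with $K_M(t_{go})=\sum_i k_{M,i}t_{go}^i\not\equiv0$. The missile responds to its command $u$ through a nonzero proper rational transfer function $G_M(s)$. The future target maneuver is known.

Let $Z_1$ and $Z_2$ be the values of $y(t_f)$ and $\Delta\gamma(t_f)$ that result if no further command is applied. Let $\chi_c$ be the commanded angle, and put $z=[Z_1,\;Z_2-\chi_c]^T$. As shown in \cite{source}, $\dot z=\B(t_{go})u$, where the components of $\B$ are
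\begin{equation}
\label{eq:B}
\tilde B_1=-\sum_i k_{M,i}(i+1)!\,\mathcal L^{-1}\!\left[\frac{G_M(s)}{s^{i+2}}\right],\qquad
\tilde B_2=\frac1{V_M}\mathcal L^{-1}\!\left[\frac{G_M(s)}{s}\right]
\end{equation}
These functions are analytic. They are linearly independent because the ratio of their transforms is not constant. Hence
\begin{equation}
\label{eq:normal}
q^T\B(\xi)\ \text{has finitely many zeros in }[0,t_f]\ \text{for every }q\ne0
\end{equation}

Regard the command as a function of the time-to-go $\xi$. Starting from $z$ at $t=0$, both terminal demands are met when
\begin{equation}
\label{eq:demand}
z+\int_0^{t_f}\B(\xi)u(\xi)\,d\xi=0
\end{equation}
Let $u^\star(z)$ be the least value of $\|u\|_\infty$ among such commands. Under the bound $|u|\le u_{\max}$, the demands can be met if and only if $u^\star(z)\le u_{\max}$.

\subsection{General Model with Several Hard Bounds}
\label{subsec:general}

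Quantities such as fin deflection, angle of attack, and lateral displacement may also be limited. We therefore consider, in addition, the model
\begin{equation}
\label{eq:general}
\dot x=A(t)x+\sum_i b_i(t)u_i,\qquad Ex(t_f)=0
\end{equation}
with finitely many bounds
\begin{equation}
\label{eq:bounds}
|u_i(t)|\le1,\qquad |c_j(t)^Tx(t)|\le1,\qquad |e_l^Tx(t_f)|\le1
\end{equation}
on the inputs, the path outputs, and the terminal outputs. All coefficients are continuous. Every input is bounded, whereas the outputs and the terminal equality may be absent. Positive continuous time-varying limits are absorbed into $b_i$ and $c_j$. Constant data such as $\chi_c$ are included as states.

Two cases are considered.
\begin{itemize}
\item \emph{One start time.} The motion starts at $t_1=0$, and we set $K=1$. The allowed initial states form an $n$-dimensional subspace, identified with $\R^n$. The state dimension is arbitrary.
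\item \emph{Several start times.} The motion may start at any of the times $0=t_K<\dots<t_1<t_f$. The state space is $\R^n$, and every initial state is allowed.
\end{itemize}
Two nondegeneracy conditions are assumed at each start time.
\begin{itemize}
\item[(A1)] If the bounds are ignored, the terminal equality can be met from every allowed initial state.
\item[(A2)] From a nonzero allowed initial state, it cannot be met with all the quantities in \eqref{eq:bounds} identically zero.
\end{itemize}
The reduced engagement of Sec.~\ref{subsec:engagement} fits both cases with $n=2$, whatever the order of $G_M$.

\section{Guidance Problem Formulation}
\label{sec:problem}

\subsection{Hard-Bound and Weighted Problems}

It is convenient to collect all the bounded quantities into one function. Cut $[0,t_f]$ at the start times into closed intervals. Let $\Omega$ be the disjoint union of one copy of each interval for every input and every path output, together with one point for every terminal output. Let $\mu$ be Lebesgue measure on the intervals, with unit mass at each of these points. Let $\Omega_k$ consist of the pieces that follow $t_k$, so that $\Omega_1\subset\dots\subset\Omega_K=\Omega$.

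A trajectory that starts at $t_k$ defines a \emph{signal} $v$ on $\Omega_k$, and \eqref{eq:bounds} reads $|v|\le1$. The \emph{feasible set} $\F_k$ consists of the allowed initial states from which the terminal equality can be met with $|v|\le1$. No guidance law, linear or not, succeeds outside $\F_k$.

A \emph{weight} is a positive continuous function $\rho$ on $\Omega$. The weighted problem drops the bounds and minimizes
\begin{equation}
\label{eq:cost}
\mathcal J=\frac12\int_{\Omega_k}\rho\,v^2\,d\mu
\end{equation}
over square-integrable inputs, subject to \eqref{eq:general}. This is an ordinary linear-quadratic problem with diagonal time-varying weights. By (A1) and strict convexity, it has a unique solution. Its signal $v_\rho(\omega;k,z)$ is continuous on $\Omega_k$ and linear in the initial state $z$. By (A2), the optimal cost is positive definite in $z$. For $\rho\equiv1$ this cost is at most $\mu(\Omega)/2$ on $\F_k$, so $\F_k$ is bounded.

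Define the \emph{excess profile} and the \emph{excess factor} by
\begin{equation}
\label{eq:excess}
\Lambda_\rho(\omega)=\max_{k:\ \omega\in\Omega_k}\ \sup_{z\in\F_k}|v_\rho(\omega;k,z)|,\qquad
\Lambda(\rho)=\max_{\omega\in\Omega}\Lambda_\rho(\omega)
\end{equation}
From a feasible state, the weighted law exceeds no bound by more than the factor $\Lambda(\rho)$. Equivalently, it respects every bound when started in $\F_k/\Lambda(\rho)$.

For one start time, a \emph{linear law} is any linear map from initial states to inputs that meets the terminal equality. Its excess factor is the supremum of $\|v\|_\infty$ over $\F_1$.

\subsection{Main Results}

Define
\begin{equation}
\label{eq:lambda}
\lambda_n=\sup\ \E\,|X^TX'|
\end{equation}
over independent, identically distributed random vectors $X,X'\in\R^n$ with $\E XX^T=I$. Approximation in $L^2$, followed by renormalization, shows that finitely supported distributions suffice. Clearly $\lambda_1=1$, and the Cauchy--Schwarz inequality gives $\lambda_n\le\sqrt n$.

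By a formula of Chalmers and Lewicki (see \cite{fs}), $\lambda_n$ is the largest projection constant of an $n$-dimensional real normed space. It is proved in \cite{dl} that
\[
\lambda_n\le\frac{2+(n-1)\sqrt{n+2}}{n+1}
\]
with equality for $n=2,3,7,23$. Thus $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$. The proofs below use only \eqref{eq:lambda} and the value of $\lambda_2$, whose proof is recalled in Appendix~\ref{app:lambda}.

\begin{theorem}[Intercept-angle guidance]
\label{thm:angle}
For every engagement model of Sec.~\ref{subsec:engagement} and every $t_f>0$, there is a positive definite $2\times2$ matrix $M$ of unit trace with the following property. Put
\begin{equation}
\label{eq:R}
R(\xi)=\int_0^{t_f}\bigl|\B(\xi)^TM\B(\zeta)\bigr|\,d\zeta,\qquad
\I(t_{go})=\int_0^{t_{go}}\frac{\B(\xi)\B(\xi)^T}{R(\xi)}\,d\xi
\end{equation}
Then the feedback law
\begin{equation}
\label{eq:feedback}
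u=-\frac{\B(t_{go})^T\,\I(t_{go})^{-1}\,z(t)}{R(t_{go})}
\end{equation}
minimizes $\int_0^{t_f}Ru^2\,d\xi$ subject to \eqref{eq:demand}, and from every initial state
\[
\|u\|_\infty\le\tfrac43\,u^\star\bigl(z(0)\bigr)
\]
\end{theorem}

We call $R$ the \emph{balanced weight}. It depends on $\B$ and $t_f$, but not on the state, the commanded angle, or the target maneuver. It vanishes only at the finitely many zeros of $\B$, where the command is set to zero. The law \eqref{eq:feedback} reaches, without saturating, every intercept angle that is reachable under the hard bound $3u_{\max}/4$.

\begin{theorem}[Several hard bounds]
\label{thm:general}
Consider the model of Sec.~\ref{subsec:general} under (A1) and (A2), and let $\eta>0$.
\begin{itemize}
\item[(a)] For one start time, there is a weight with $\Lambda(\rho)\le\lambda_n+\eta$.
\item[(b)] For any finite set of start times, there is a weight with $\Lambda(\rho)\le4n^2+\eta$.
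\end{itemize}
\end{theorem}

For example, the exact demands \eqref{eq:demand} may be replaced by tolerances on the miss and the angle error. Part (a) then selects the two terminal penalties of \cite{source} together with the command weight, and all three limits are met within $4/3+\eta$. If path outputs are bounded, the same factor applies to a family spanned by the heading error and the commanded angle. Adding a constant target acceleration as a third parameter gives $(1+\sqrt5)/2+\eta$. Part (b) allows the law to be restarted from a new state at any guidance step without changing its gains.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $\eta>0$, and consider one start time.
\begin{itemize}
\item[(a)] For every $n$, there is a model satisfying (A1) and (A2), with $n$ states, one input, and no output bounds, in which every linear law has excess factor at least $\lambda_n-\eta$.
\item[(b)] There are a horizon $t_f$ and a stable minimum-phase missile with $G_M(0)=1$ and $K_M\equiv1$ for which every linear law meeting \eqref{eq:demand} has excess factor at least $4/3-\eta$.
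\end{itemize}
\end{theorem}

In the worst case, therefore, tuning the weights is as effective as designing an arbitrary linear law. A command that is clipped at the bound is no longer linear, so Theorem~\ref{thm:sharp} does not restrict clipped laws.

\section{Weighted Optimal Guidance Law}
\label{sec:law}

Fix a weight $\rho$, and let $\pi$ be the probability measure proportional to $\rho\,d\mu$. We first show that
\begin{equation}
\label{eq:average}
\int_\Omega\Lambda_\rho\,d\pi\le\kappa
\end{equation}
where $\kappa=\lambda_n$ for one start time and $\kappa=4n^2$ for several.

\subsection{Average Excess for One Start Time}

Define $Y:\Omega\to\R^n$ by $v_\rho(\omega;K,z)=Y(\omega)^Tz$. For every $k$, the optimal signals from $t_k$ are exactly the restrictions of the functions $Y^Tz$ to $\Omega_k$. For one start time, this is the definition. For several, each restriction is optimal by the principle of optimality. Moreover, on $[0,t_k]$ the problem is a standard linear-quadratic problem whose terminal cost, the optimal cost from $t_k$, is finite by (A1). Its solutions obey a linear closed-loop differential equation, so they reach every state at $t_k$.

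It follows from (A2) that the matrices
\[
\Gamma_k=\int_{\Omega_k}YY^T\,d\pi
\]
are positive definite.

Let $z\in\F_k$, and let $f$ be a feasible signal from $z$, so that $|f|\le1$. The difference $f-v_\rho(\cdot\,;k,z)$ is the signal of a trajectory that starts at zero and meets the terminal equality. It is therefore an admissible variation of every optimal trajectory from $t_k$. By optimality, it is orthogonal in $L^2(\Omega_k,\pi)$ to every component of $Y$. Thus the optimal signal is the orthogonal projection of $f$:
\begin{equation}
\label{eq:projection}
v_\rho(\omega;k,z)=\int_{\Omega_k}Y(\omega)^T\Gamma_k^{-1}Y(\omega')\,f(\omega')\,d\pi(\omega')
\end{equation}
Consequently,
\begin{equation}
\label{eq:double}
\int_\Omega\Lambda_\rho\,d\pi\le
\iint\max_{k:\ \omega,\omega'\in\Omega_k}\bigl|Y(\omega)^T\Gamma_k^{-1}Y(\omega')\bigr|\,d\pi(\omega)\,d\pi(\omega')
\end{equation}

For one start time, the random vector $X=\Gamma_1^{-1/2}Y$ satisfies $\E XX^T=I$ under $\pi$. The right-hand side of \eqref{eq:double} is then $\E|X^TX'|\le\lambda_n$, which proves \eqref{eq:average} in this case.

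\subsection{Average Excess for Several Start Times}

The maximum over $k$ in \eqref{eq:double} must now be bounded independently of $K$. The integration along antidiagonals used below adapts the argument that bounds the $L^1$ norm of an impulse response by its Hankel singular values \cite{boyd,glover}.

\begin{lemma}
\label{lem:nested}
The right-hand side of \eqref{eq:double} is at most $4n^2$.
\end{lemma}

\begin{proof}
Put $P_k=\Gamma_k^{-1}$ and $P_{K+1}=0$. These matrices decrease with $k$, so we may write
\[
P_j-P_{j+1}=\sum_{i=1}^n a_{ji}a_{ji}^T,\qquad P_k=\sum_{j\ge k}\sum_i a_{ji}a_{ji}^T
\]
with vectors $a_{ji}\in\R^n$. If $\omega,\omega'\in\Omega_k$, then both points lie in $\Omega_j$ for all $j\ge k$. The integrand in \eqref{eq:double} is therefore at most
\[
\sum_{j,i}\mathbf 1_{\Omega_j}(\omega)\,\mathbf 1_{\Omega_j}(\omega')\,|a_{ji}^TY(\omega)|\,|a_{ji}^TY(\omega')|
\]
The double integral of this expression is
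\[
S=\sum_{j,i}m_{ji}^2,\qquad m_{ji}=\int_{\Omega_j}|a_{ji}^TY|\,d\pi
\]
It suffices to show that $\sqrt S\le2n$.

Only the distribution of $Y$ on each set $\Omega_k\setminus\Omega_{k-1}$ matters, where $\Omega_0=\emptyset$. We may therefore take $\pi$ to be Lebesgue measure on $[0,1]$, with $\Omega_k=[0,\pi_k]$. Discard the pairs with $m_{ji}=0$. Divide a second copy of $[0,1]$ into consecutive intervals $J_{ji}$ of lengths $m_{ji}^2/S$, in order of nondecreasing $j$. For $\alpha\in J_{ji}$, set
\[
j(\alpha)=j,\qquad a(\alpha)=\frac{\sqrt S}{m_{ji}}\,a_{ji}
\]
Direct substitution gives
\begin{equation}
\label{eq:twofacts}
\int_{j(\alpha)\ge k}a\,a^T\,d\alpha\preceq P_k,\qquad
\sqrt S=\int_0^1\!\!\int_0^{\pi_{j(\alpha)}}|a(\alpha)^TY(\omega)|\,d\omega\,d\alpha
\end{equation}

Evaluate the last integral along the lines $\alpha+\omega=c$, $0\le c\le2$. Let
\[
D_c=\{\alpha\in[0,1]:\ 0\le c-\alpha\le\pi_{j(\alpha)}\}
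\]
If $D_c$ is nonempty, let $k$ be the least value of $j(\alpha)$ on it, attained at $\alpha_0$. Every $\alpha\in D_c$ then satisfies $c-\alpha\le\pi_k$. This is immediate if $j(\alpha)=k$. Otherwise $\alpha>\alpha_0$, and $c-\alpha<c-\alpha_0\le\pi_k$. The Cauchy--Schwarz inequality and \eqref{eq:twofacts} now give
\[
\int_{D_c}|a(\alpha)^TY(c-\alpha)|\,d\alpha\le
\Bigl(\int_{j(\alpha)\ge k}a^T\Gamma_ka\,d\alpha\Bigr)^{1/2}
\Bigl(\int_0^{\pi_k}Y^TP_kY\,d\omega\Bigr)^{1/2}
\le\tr(\Gamma_kP_k)=n
\]
Integration over $c$ yields $\sqrt S\le2n$.
\end{proof}

\subsection{Selection of the Weights}

The next step places large weights only where the excess profile is above $\kappa$. Inequality \eqref{eq:average} then limits the total weight, and this in turn limits the profile.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\kappa'=\kappa+\eta$. We find a weight with $\Lambda(\rho)\le\kappa+3\eta$, which suffices because $\eta$ is arbitrary. Write $\rho_i$, $\rho_j$, and $\rho_l$ for the weights of the inputs, the path outputs, and the terminal outputs.

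\emph{Step 1: a bound on the weighted inputs.} The optimality conditions for \eqref{eq:cost} are
\begin{equation}
\label{eq:costate}
\rho_iu_i=-b_i^T\psi,\qquad
-\dot\psi=A^T\psi+\sum_j\rho_j(c_j^Tx)\,c_j,\qquad
\psi(t_f)=\sum_l\rho_l\bigl(e_l^Tx(t_f)\bigr)e_l+E^T\nu
\end{equation}
where $\nu$ is a constant multiplier. Split the vector function $(\rho_iu_i)_i$ into the part due to $\nu$ and the remainder. By variation of constants, the supremum of the remainder is at most a fixed multiple of $\int_{\Omega_k}\rho|v|\,d\mu$. The $L^1$ norm of the whole function is at most this integral. The part due to $\nu$ lies in a finite-dimensional space of continuous functions that does not depend on $\rho$, and on that space the $L^1$ and supremum norms are equivalent. Both parts are therefore bounded in supremum by fixed multiples of the integral. With \eqref{eq:average}, this gives, for all $k$ and $z\in\F_k$,
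\begin{equation}
\label{eq:supbound}
\sup_{t,i}|\rho_iu_i|\le C\int_{\Omega_k}\rho|v|\,d\mu\le C\kappa\int_\Omega\rho\,d\mu
\end{equation}
where $C$ does not depend on $\rho$.

\emph{Step 2: a fixed point.} For $H>1$, let $\mathcal W$ be the set of weights with $1\le\rho\le H$. Define $\mathcal T:\mathcal W\to\mathcal W$ by
\begin{equation}
\label{eq:map}
\mathcal T\rho=
\begin{cases}
\min\bigl\{H,\ \max\{1,\ \rho\Lambda_\rho/\kappa'\}\bigr\}&\text{on the inputs}\\[2pt]
1+(H-1)\min\bigl\{1,\ (\Lambda_\rho-\kappa')_+/\eta\bigr\}&\text{on the outputs}
\end{cases}
\end{equation}
Let $\rho$ range over $\mathcal W$ and $z$ over the bounded sets $\F_k$. By \eqref{eq:supbound}, the inputs are uniformly bounded, so the states are uniformly bounded and Lipschitz. By \eqref{eq:costate} and the splitting in Step 1, the functions $\rho_iu_i$ are equicontinuous. Taking suprema over $k$ and $z$ preserves a common modulus of continuity on each piece of $\Omega$. Thus $\rho\Lambda_\rho$ is equicontinuous on the inputs, and $\Lambda_\rho$ is equicontinuous on the outputs. Hence $\mathcal T\mathcal W$ is relatively compact in $C(\Omega)$.

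To check continuity, let $v$ and $\hat v$ be the optimal signals for $\rho,\hat\rho\in\mathcal W$ from the same initial condition. Optimality gives $\int\rho v(\hat v-v)\,d\mu=\int\hat\rho\hat v(\hat v-v)\,d\mu=0$. Subtracting,
\[
\int\hat\rho\,(\hat v-v)^2\,d\mu=\int(\rho-\hat\rho)\,v\,(\hat v-v)\,d\mu
\]
so $\|\hat v-v\|_2\le\|\hat\rho-\rho\|_\infty\|v\|_2$. By the equicontinuity just proved, this $L^2$ convergence implies uniform convergence of the weighted inputs and of the outputs as $\hat\rho\to\rho$. The convergence is uniform over $z\in\F_k$. Therefore $\mathcal T$ is continuous, and Schauder's theorem provides a weight with $\mathcal T\rho=\rho$.

\emph{Step 3: the total weight.} By \eqref{eq:map}, this weight satisfies $\Lambda_\rho\ge\kappa'$ wherever $\rho>1$. Hence \eqref{eq:average} gives
\[
\kappa'\Bigl(\int_\Omega\rho\,d\mu-\mu(\Omega)\Bigr)\le\int_\Omega\rho\Lambda_\rho\,d\mu\le\kappa\int_\Omega\rho\,d\mu
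\]
and therefore
\begin{equation}
\label{eq:mass}
\int_\Omega\rho\,d\mu\le\bar m\triangleq\frac{\kappa'\mu(\Omega)}{\eta}
\end{equation}
The bound $\bar m$ does not depend on $H$.

\emph{Step 4: the inputs.} Choose $H>C\bar m$. By \eqref{eq:supbound} and \eqref{eq:mass}, $\rho\Lambda_\rho/\kappa'<H$ on the inputs. The first line of \eqref{eq:map} then gives $\rho\ge\rho\Lambda_\rho/\kappa'$. Thus $\Lambda_\rho\le\kappa'$ on the inputs.

\emph{Step 5: the outputs.} The optimal inputs from the sets $\F_k$ are now bounded by $\kappa'$. On the path outputs, $\Lambda_\rho$ consequently has a modulus of continuity that does not depend on $H$. There is thus a number $\delta\in(0,1]$, independent of $H$, with the following property. If $\Lambda_\rho>\kappa'+2\eta$ at some output point, then $\Lambda_\rho\ge\kappa'+\eta$ on a set of output points of measure at least $\delta$. For a terminal output, that set is the point itself. On such a set $\rho=H$, which contradicts \eqref{eq:mass} if we also choose $H>\bar m/\delta$. Hence $\Lambda(\rho)\le\kappa+3\eta$.
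\end{proof}

\subsection{Balanced Weight for the Intercept-Angle Problem}

When only the command is bounded, the fixed point can be found among $2\times2$ matrices, and the slack $\eta$ can be removed.

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
Normalize $u_{\max}=1$. The feasible set $\F=\{z:u^\star(z)\le1\}$ has the support function
\[
N(q)=\int_0^{t_f}|q^T\B(\zeta)|\,d\zeta
\]
which is a norm. For a weight $\rho$, put $\I_\rho=\int_0^{t_f}\B\B^T/\rho\,d\xi$. The optimal command and its excess profile are
\begin{equation}
\label{eq:profile}
u(\xi)=-\frac{\B(\xi)^T\I_\rho^{-1}z}{\rho(\xi)},\qquad
\Lambda_\rho(\xi)=\frac{N\bigl(\I_\rho^{-1}\B(\xi)\bigr)}{\rho(\xi)}
\end{equation}

Let $\mathcal M$ be the compact convex set of positive semidefinite $2\times2$ matrices of unit trace. For $M\in\mathcal M$, put $R_M(\xi)=N(M\B(\xi))$. The integral of $R_M$ is continuous in $M$, and it is positive because the values of $\B$ span $\R^2$. It therefore has a positive minimum on $\mathcal M$.

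For $\epsilon>0$, take $\rho=R_M+\epsilon$ and map $M$ to $\I_\rho^{-1}/\tr\I_\rho^{-1}$. This is a continuous map of $\mathcal M$ into itself. Brouwer's theorem gives a fixed point $M_\epsilon$, at which $\I_\rho^{-1}=\theta_\epsilon M_\epsilon$ for some $\theta_\epsilon>0$. By \eqref{eq:average} and \eqref{eq:profile},
\[
\theta_\epsilon\int_0^{t_f}R_{M_\epsilon}\,d\xi\le\frac43\Bigl(\int_0^{t_f}R_{M_\epsilon}\,d\xi+\epsilon t_f\Bigr)
\]
Along a sequence $\epsilon\to0$, we may thus assume that $M_\epsilon\to M\in\mathcal M$ and $\theta_\epsilon\to\theta\le4/3$.

The fixed-point relation reads
\[
I=\theta_\epsilon\int_0^{t_f}\frac{\B\,(M_\epsilon\B)^T}{N(M_\epsilon\B)+\epsilon}\,d\xi
\]
The integrand is bounded uniformly in $\epsilon$ because $N$ is a norm. Since $M\neq0$, property \eqref{eq:normal} gives $M\B\ne0$ almost everywhere. Dominated convergence yields
\begin{equation}
\label{eq:balance}
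I=\theta\int_0^{t_f}\frac{\B\,(M\B)^T}{N(M\B)}\,d\xi
\end{equation}
The right-hand side annihilates the kernel of $M$, so $M$ is positive definite.

With $R=R_M$, the integrand of $\I$ in \eqref{eq:R} is bounded, and \eqref{eq:balance} states that $\I(t_f)^{-1}=\theta M$. The command $u=-\theta\B^TMz(0)/R$ therefore meets \eqref{eq:demand}. It minimizes $\int Ru^2\,d\xi$, because $Ru$ is a linear combination of $\tilde B_1$ and $\tilde B_2$ and so is orthogonal to every admissible variation. Since $|q^Tz|\le N(q)u^\star(z)$, it satisfies
\[
|u(\xi)|\le\theta\,u^\star\bigl(z(0)\bigr)\le\tfrac43\,u^\star\bigl(z(0)\bigr)
\]
Finally, $z(t)=\I(t_{go})\I(t_f)^{-1}z(0)$ along the motion, and $\I(t_{go})$ is invertible for $t_{go}>0$ by \eqref{eq:normal}. This gives the feedback form \eqref{eq:feedback}.
\end{proof}

The matrix $M$ has two free entries, and \eqref{eq:balance} is solved once, before the flight. No convergence claim is made for any particular solver. An approximate solution can, however, be checked directly through \eqref{eq:profile}.

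The same weight serves a spatial engagement in which pitch and yaw have identical influence functions and the Euclidean norm of the command is bounded. Indeed, let $f$ be any vector command that meets the demands. The weighted law then gives $u(\xi)=\theta\int\B(\xi)^TM\B(\zeta)f(\zeta)\,d\zeta/R(\xi)$, whose norm is at most $\theta\|f\|_\infty$.

\section{Limits of Linear Guidance}
\label{sec:sharp}

\subsection{A Trace Bound}

Consider the demand $z+\int Bu\,d\xi=0$ in $\R^n$ with $|u|\le1$, and let $\F$ be its feasible set. Every linear law has the form $u(\xi)=-L(\xi)^Tz$, where $\int BL^T\,d\xi=I$. This includes laws that are linear in a larger state, after restriction to a subspace on which that state is determined by $z$. The following estimate is a form of the trace duality used for minimal projections \cite{cm}.

\begin{lemma}
\label{lem:trace}
Let $g_1,\dots,g_m\in\R^n$, and suppose that $\F_g=\sum_i[-1,1]g_i$ contains the ball of radius $r>0$ about the origin. Suppose that probabilities $p_i$ with $\sum_ip_i=1$, points $z_i\in\F_g$, and a matrix $\Theta$ satisfy
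\begin{equation}
\label{eq:certificate}
p_iz_i=\Theta g_i,\qquad i=1,\dots,m
\end{equation}
Let $\alpha_i\ge0$ be functions with disjoint supports and unit integrals. If $\epsilon=\int|B-\sum_i\alpha_ig_i|\,d\xi<r$, then every linear law has excess factor
\[
\Lambda\ge\frac{r-\epsilon}{r+\|\Theta\|\epsilon}\,\tr\Theta
\]
\end{lemma}

\begin{proof}
On unit vectors, the support functions of $\F$ and $\F_g$ differ by at most $\epsilon$. Hence $\F\supset(1-\epsilon/r)\F_g$. Put $\Lambda'=\Lambda/(1-\epsilon/r)$. Then, almost everywhere, $|L^Tz|\le\Lambda'$ for all $z\in\F_g$, and in particular $|L|\le\Lambda'/r$. By \eqref{eq:certificate},
\[
\tr\Theta=\int L^T\Theta B\,d\xi
\le\sum_ip_i\int\alpha_iL^Tz_i\,d\xi+\frac{\|\Theta\|\epsilon\Lambda'}{r}
\le\Lambda'\Bigl(1+\frac{\|\Theta\|\epsilon}{r}\Bigr)\qedhere
\]
\end{proof}

\subsection{The Extreme Systems}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
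Choose a distribution in \eqref{eq:lambda} with finitely many atoms $x_i$, probabilities $p_i>0$, and value at least $\lambda_n-\eta$. Define the symmetric matrix
\[
Q_{ij}=\sqrt{p_ip_j}\,\sgn(x_i^Tx_j)
\]
The matrix $W_0$ with rows $\sqrt{p_i}\,x_i^T$ has orthonormal columns, and $\tr(W_0^TQW_0)=\E|X^TX'|$. Let $\Theta$ be the diagonal matrix of the $n$ largest eigenvalues of $Q$. Let the columns of $W$ be corresponding orthonormal eigenvectors, and denote its rows by $w_i^T$. The maximum principle for sums of eigenvalues gives $\tr\Theta\ge\lambda_n-\eta$.

Set $g_i=\sqrt{p_i}\,w_i$ and $z_i=\sum_j\sgn(x_i^Tx_j)g_j$. The vectors $g_i$ span $\R^n$, the points $z_i$ lie in $\F_g$, and the relation $QW=W\Theta$ is \eqref{eq:certificate}. Take $B=\sum_i\alpha_ig_i$ with continuous $\alpha_i$. The model $\dot x=B(t_f-t)u$, $x(t_f)=0$, satisfies (A1) and (A2), and Lemma~\ref{lem:trace} applies with $\epsilon=0$.
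\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take $g_1=[3,1]^T$, $g_2=[4,2]^T$, and $g_3=[1,1]^T$. Since $g_2=g_1+g_3$,
\[
2g_1=g_1+g_2-g_3,\qquad 2g_2=g_1+g_2+g_3,\qquad 2g_3=-g_1+g_2+g_3
\]
Thus \eqref{eq:certificate} holds with $z_i=2g_i$, $p_i=1/3$, and $\Theta=\frac23I$, whose trace is $4/3$.

Let $h$ be the step response of the missile, and let $\bar h(\xi)=\int_0^\xi h$. For $K_M\equiv1$, \eqref{eq:B} gives $\B=[-\bar h,\;h/V_M]^T$. An invertible linear change of $z$ does not affect excess factors, so we may work with $B=[\bar h,\;h]^T$.

For $0<\delta<1$, define a response by
\[
h=\bar h'=\frac{\bar h+\delta}{\sigma},\qquad \bar h(0)=0
\]
where $\sigma$ equals $3$, $2$, and $1$ while $\bar h+\delta$ crosses $[\delta,1]$, $[1,3]$, and $[3,4]$, respectively. The three phases end at $t_f=3\ln(1/\delta)+2\ln3+\ln(4/3)$. Throughout them,
\[
B=h\,[\sigma,1]^T-[\delta,0]^T
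\]
and the integrals of $h$ over the phases are $1-\delta$, $2$, and $1$. Let $\alpha_i$ be the restriction of $h$ to phase $i$, normalized to unit integral. Then $\epsilon\le\delta(t_f+\sqrt{10})$, which tends to zero with $\delta$.

For fixed $\delta$, Appendix~\ref{app:minphase} approximates $h$ in $L^1[0,t_f]$ by step responses of stable minimum-phase rational transfer functions. The corresponding functions $B$ converge in $L^1$ as well. Hence $\epsilon$ can be made arbitrarily small within this class, and Lemma~\ref{lem:trace} applies. Dividing $G_M$ by $G_M(0)$ only rescales $z$.
\end{proof}

For the models of Sec.~\ref{subsec:engagement}, no linear law has excess factor one. To see this, take $z\ne0$ and choose $q\neq0$ with $q^Tz=N(q)u^\star(z)$. Any command of least peak must equal $-u^\star(z)\sgn(q^T\B)$ almost everywhere, by \eqref{eq:normal} and \eqref{eq:demand}. A linear law with factor one would therefore satisfy $|L(\xi)^Tz|=u^\star(z)$ at almost every $\xi$, first for a countable dense set of $z$ and then for all $z$. This is impossible, since a linear functional on $\R^2$ has a kernel. With the miss demand alone, in contrast, the weight $|\tilde B_1|$ gives factor one.

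\section{Zero-Order Missile Dynamics with a Constant Geometry Coefficient}
\label{sec:zero}

\subsection{Closed-Form Weight}

Let $G_M=1$ and let $K_M$ be constant. Put $\tau=2\xi/t_f-1\in[-1,1]$. After a linear change of $z$, the influence vector is $[1,\tau]^T$. Define
\begin{equation}
\varphi(x)=\int_{-1}^1|1+x\tau|\,d\tau=
\begin{cases}2&|x|\le1\\ |x|+1/|x|&|x|>1\end{cases}
\end{equation}
For a constant weight, \eqref{eq:profile} gives the excess profile $\varphi(3\tau)/2$. Its maximum is $5/3$, attained at launch and at intercept. These are the two parts of the flight in which saturation was observed in \cite{source}.

For $M$ proportional to $\diag(1,\beta)$ with $\beta>1$, the weight in \eqref{eq:R} is, up to scale,
\begin{equation}
\label{eq:Rzero}
R(\tau)=\varphi(\beta\tau)
\end{equation}
Put $\ell=\ln[(1+\beta^2)/2]$. Integration gives
\[
\int_{-1}^1\frac{d\tau}{R}=\frac{1+\ell}{\beta},\qquad
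\int_{-1}^1\frac{\tau\,d\tau}{R}=0,\qquad
\int_{-1}^1\frac{\tau^2\,d\tau}{R}=\frac{\beta^2-\frac23-\ell}{\beta^3}
\]
Condition \eqref{eq:balance} requires the first integral to be $\beta$ times the third. The excess factor is then the reciprocal of the first. Thus
\begin{equation}
\label{eq:beta}
\beta^2-\tfrac23-\ell-\beta(1+\ell)=0,\qquad \Lambda=\frac{\beta}{1+\ell}
\end{equation}
The left-hand side of the first equation is about $-0.0075$ at $\beta=3.72$ and $+0.0133$ at $\beta=3.73$. The root in this interval is $\beta\approx3.7236$, and it gives $\Lambda\approx1.2388<1.24$. The weight is constant near mid-flight and almost twice as large at both ends.

Little more can be gained by any linear law. The map $f\mapsto B^T\!\int Lf\,d\tau$ is a projection of $L^1[-1,1]$ onto the affine functions, and its norm is the excess factor of $L$. Franchetti and Cheney \cite{fc} showed that the least norm of such a projection is $1.2204\ldots$.

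\subsection{Control Effort and Reachable Angles}

The balanced commands have the form $(c_0+c_1\tau)/R$. Their even and odd parts contribute separately to the effort $\int u^2\,d\tau$, and also to the least effort that meets the same demands. The ratio of the two efforts is therefore at most the larger of
\begin{align*}
\frac{2\int R^{-2}}{\bigl(\int R^{-1}\bigr)^2}
&=\frac{2\beta}{(1+\ell)^2}\Bigl(1+\vartheta-\frac{\beta}{1+\beta^2}\Bigr)\approx1.049\\
\frac{2\int\tau^2R^{-2}}{3\bigl(\int\tau^2R^{-1}\bigr)^2}
&=\frac{4\beta}{3(1+\ell)^2}\Bigl(\beta-\frac76-\frac{3\vartheta}2+\frac{\beta}{2(1+\beta^2)}\Bigr)\approx1.043
\end{align*}
where $\vartheta=\arctan\beta-\pi/4$. The balanced law thus uses less than five percent more effort than any command that meets the demands, bounded or not.

Table~\ref{tab:zero} also lists the largest angle correction available from a state with $Z_1=0$. The demands are then $\int u\,d\tau=d$ and $\int\tau u\,d\tau=-d$, and the angle changes by $t_fd/(2V_M)$. The constant weight gives $u=d(1-3\tau)/2$, with peak $2|d|$. The balanced weight gives $u=\Lambda d(1-\beta\tau)/R$, with peak $\Lambda|d|(1+\sqrt2)/2$ at $\beta\tau=-(1+\sqrt2)$. The hard-bound value $\sqrt2-1$ follows from the extreme commands of \cite{source}, which here switch at $\xi=t_f/\sqrt2$.

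\begin{table}[htbp]
\centering
\caption{Zero-order dynamics with constant $K_M$. The angle correction is for $Z_1=0$, in units of $u_{\max}t_f/V_M$. The linear laws are required not to saturate.}
\label{tab:zero}
\begin{tabular}{lcc}
\hline\hline
Guidance law & Excess factor & Largest angle correction\\
\hline
Hard bound & $1$ & $0.414$\\
Balanced weight \eqref{eq:Rzero} & $1.239$ & $0.334$\\
Constant weight & $1.667$ & $0.250$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

The worst-case gap in peak command between weighted linear laws and hard-bound intercept-angle guidance was determined for the linearized engagement with a known target maneuver. For any missile dynamics and a given initial time-to-go, one weight keeps the peak within $4/3$ of its minimum from every state. No linear law can guarantee less over all stable minimum-phase missiles.

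The same argument applies to linear systems with symmetric bounds on inputs and state outputs. The sharp factor is then the maximal projection constant for the dimension of the family of initial states. If one gain schedule must serve finitely many start times, any factor above $4n^2$ can be achieved for a system with $n$ states.

The constant $4n^2$ is not claimed to be sharp, and the weights for general output bounds are obtained by an existence argument. Unknown target maneuvers, and projection coefficients that are refitted along a nonlinear trajectory, are outside the scope of these results.

\appendix

\section{The Value of $\lambda_2$}
\label{app:lambda}

The result is due to Chalmers and Lewicki \cite{cl}. The proof below is a planar version of the polynomial-majorant argument of \cite{ktj,bukh,dl}.

Write $X=r[\cos\phi,\ \sin\phi]^T$ with $r\ge0$. The condition $\E XX^T=I$ means that $\E r^2=2$ and $\E r^2e^{2i\phi}=0$. Thus $r/\sqrt2$ and $re^{2i\phi}/\sqrt2$ are orthonormal, and Bessel's inequality for the constant function $1$ gives
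\begin{equation}
\label{eq:bessel}
(\E r)^2+|\E re^{2i\phi}|^2\le2
\end{equation}
For any angle $\alpha$ and $x=|\cos\alpha|$,
\[
\frac{12+7\cos2\alpha-\cos4\alpha}{18}-|\cos\alpha|=\frac{(2x-1)^2(1-x)(x+2)}{9}\ge0
\]
Apply this with $\alpha=\phi-\phi'$, multiply by $rr'$, and use independence and \eqref{eq:bessel}:
\[
\E|X^TX'|\le\frac{12(\E r)^2+7|\E re^{2i\phi}|^2-|\E re^{4i\phi}|^2}{18}\le\frac43
\]
Equality holds when $r=\sqrt2$ and $\phi$ is uniform on $\{0^\circ,60^\circ,120^\circ\}$.

\section{Minimum-Phase Approximation}
\label{app:minphase}

Let $h\in L^1[0,t_f]$. After a small change in $L^1$, we may assume that $h$ is continuously differentiable with $h(0)>0$. It is then the step response associated with the impulse response $h(0)(\delta_0+g)$, where $\delta_0$ is the unit impulse and $g=h'/h(0)$.

Work in the commutative convolution algebra $\R\delta_0+L^1[0,t_f]$. Since $\|g^{*j}\|_1\le(\|g\|_\infty t_f)^j/j!$, the series
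\[
f=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\,g^{*j}
\]
converges, and $\exp f=\delta_0+g$. Approximate $f$ in $L^1[0,t_f]$ by a function $\hat f$ equal to $e^{-\xi}$ times a polynomial. The Laplace transform $F(s)$ of $\hat f$ is rational, stable, and strictly proper.

For an integer $m>\sup_{\operatorname{Re}s\ge0}|F(s)|$, the transfer function
\[
G_M(s)=h(0)\Bigl(1+\frac{F(s)}{m}\Bigr)^m
\]
has neither poles nor zeros in the closed right half-plane. On $[0,t_f]$, its impulse response converges in the algebra to $h(0)\exp\hat f$ as $m\to\infty$. The exponential is continuous, so the step response of $G_M$ can be made uniformly close to $h$.

\begin{thebibliography}{99}

\bibitem{ryoo05} Ryoo, C.-K., Cho, H., and Tahk, M.-J., ``Optimal Guidance Laws with Terminal Impact Angle Constraint,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~28, No.~4, 2005.

\bibitem{ryoo06} Ryoo, C.-K., Cho, H., and Tahk, M.-J., ``Time-to-Go Weighted Optimal Guidance with Impact Angle Constraints,'' \emph{IEEE Transactions on Control Systems Technology}, Vol.~14, No.~3, 2006.

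\bibitem{ss08} Shaferman, V., and Shima, T., ``Linear Quadratic Guidance Laws for Imposing a Terminal Intercept Angle,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~31, No.~5, 2008.

\bibitem{lee13} Lee, C.-H., Tahk, M.-J., and Lee, J.-I., ``Generalized Formulation of Weighted Optimal Guidance Laws with Impact Angle Constraint,'' \emph{IEEE Transactions on Aerospace and Electronic Systems}, Vol.~49, No.~2, 2013.

\bibitem{benasher} Ben-Asher, J.~Z., Farber, N., and Levinson, S., ``New Proportional Navigation Law for Ground-to-Air Systems,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~26, No.~5, 2003.

\bibitem{taub} Taub, I., and Shima, T., ``Intercept Angle Missile Guidance Under Time Varying Acceleration Bounds,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~36, No.~3, 2013.

\bibitem{bryson} Bryson, A.~E., and Ho, Y.-C., \emph{Applied Optimal Control}, Hemisphere, 1975.

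\bibitem{zhu} Zhu, G., Rotea, M.~A., and Skelton, R., ``A Convergent Algorithm for the Output Covariance Constraint Control Problem,'' \emph{SIAM Journal on Control and Optimization}, Vol.~35, No.~1, 1997.

\bibitem{rusnak} Rusnak, I., and Meir, L., ``Optimal Guidance for Acceleration Constrained Missile and Maneuvering Target,'' \emph{IEEE Transactions on Aerospace and Electronic Systems}, Vol.~26, No.~4, 1990.

\bibitem{nahum} Nahum, O., and Shaferman, V., ``Optimal Ground-to-Air Interception with Time-Varying Acceleration Bounds,'' arXiv:2606.15105, 2026.

\bibitem{source} Azaryahu, Y., and Shaferman, V., ``Optimal Guidance with Terminal Intercept-Angle Constraints and Acceleration Bounds,'' arXiv:2609.28381, 2026.

\bibitem{lawson} Lawson, C.~L., \emph{Contributions to the Theory of Linear Least Maximum Approximation}, Ph.D. thesis, University of California, Los Angeles, 1961.

\bibitem{lewis} Lewis, D.~R., ``Finite Dimensional Subspaces of $L_p$,'' \emph{Studia Mathematica}, Vol.~63, 1978.

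\bibitem{kiefer} Kiefer, J., ``Optimum Designs in Regression Problems, II,'' \emph{Annals of Mathematical Statistics}, Vol.~32, 1961.

\bibitem{grunbaum} Gr\"unbaum, B., ``Projection Constants,'' \emph{Transactions of the American Mathematical Society}, Vol.~95, 1960.

\bibitem{cl} Chalmers, B.~L., and Lewicki, G., ``A Proof of the Gr\"unbaum Conjecture,'' \emph{Studia Mathematica}, Vol.~200, 2010.

\bibitem{dl} Der\k{e}gowska, B., and Lewandowska, B., ``A Simple Proof of the Gr\"unbaum Conjecture,'' \emph{Journal of Functional Analysis}, Vol.~285, 2023.

\bibitem{fs} Foucart, S., and Skrzypek, L., ``On Maximal Relative Projection Constants,'' \emph{Journal of Mathematical Analysis and Applications}, Vol.~447, 2017.

\bibitem{boyd} Boyd, S., and Doyle, J., ``Comparison of Peak and RMS Gains for Discrete-Time Systems,'' \emph{Systems and Control Letters}, Vol.~9, 1987.

\bibitem{glover} Glover, K., Curtain, R.~F., and Partington, J.~R., ``Realisation and Approximation of Linear Infinite-Dimensional Systems with Error Bounds,'' \emph{SIAM Journal on Control and Optimization}, Vol.~26, No.~4, 1988.

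\bibitem{cm} Chalmers, B.~L., and Metcalf, F.~T., ``The Determination of Minimal Projections and Extensions in $L^1$,'' \emph{Transactions of the American Mathematical Society}, Vol.~329, 1992.

\bibitem{fc} Franchetti, C., and Cheney, E.~W., ``Minimal Projections in $L_1$-Spaces,'' \emph{Duke Mathematical Journal}, Vol.~43, 1976.

\bibitem{ktj} K\"onig, H., and Tomczak-Jaegermann, N., ``Norms of Minimal Projections,'' \emph{Journal of Functional Analysis}, Vol.~119, 1994.

\bibitem{bukh} Bukh, B., and Cox, C., ``Nearly Orthogonal Vectors and Small Antipodal Spherical Codes,'' \emph{Israel Journal of Mathematics}, Vol.~238, 2020.

\end{thebibliography}
\end{document}
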